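# On Order Barriers for Accelerations of Newton's Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether Newton's method can be accelerated without strengthening the hypotheses under which it converges. For affine invariant methods, which include those of Chebyshev, Halley, and super-Halley, we prove three barriers. On the real line, every one-point method of order above two cycles on some convex increasing function; a known one-sided bound on the degree of logarithmic convexity of the derivative removes this obstruction. In $\ell_\infty$, a method with arbitrary memory and arbitrary derivatives has R-order at most two per evaluation if its evaluation points are uniformly bounded on well-conditioned convex systems. Finally, if only the second derivative is bounded and all Banach spaces are allowed, Kantorovich's constant $1/2$ drops to at most $h^*=0.433\ldots$ for every one-point method of order above two. Chebyshev's method attains this value.

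**Key Words.** Nonlinear equations, convex acceleration, affine invariance, order barriers, global convergence, Newton–Kantorovich theorem.

## 1. Introduction

Two classical theorems support Newton's method

$$x_{n+1}=N_F(x_n)=x_n-F'(x_n)^{-1}F(x_n)$$

for the equation $F(x)=0$. The method converges from every starting point if $F:\mathbb R^d\to\mathbb R^d$ is smooth and convex, has a zero, and satisfies $F'(x)^{-1}\ge0$ (Ref. 2). In Banach spaces, it converges if

$$\|F'(x_0)^{-1}F(x_0)\|\le a,\qquad \|F'(x_0)^{-1}F''(x)\|\le b \tag{1}$$

on a suitable ball and $ab\le1/2$ (Ref. 3). With $L_F=F'^{-1}F''F'^{-1}F$, its best-known accelerations are

$$x_{n+1}=x_n-\left[I+\tfrac12L_F(x_n)(I-\alpha L_F(x_n))^{-1}\right]F'(x_n)^{-1}F(x_n). \tag{2}$$

The values $\alpha=0,1/2,1$ give the Chebyshev, Halley, and super-Halley methods.

Ezquerro and Hernández (Ref. 1) analyze the last of these. On the real line, they supplement convexity with conditions on $L_f=ff''/f'^2$ and $L_{f'}=f'f'''/f''^2$. In Banach spaces, they assume, among other things, a Hölder condition on $F''$. Other studies of third-order methods also strengthen Newton's hypotheses (Refs. 4–6). We ask whether this is a defect of particular formulas or the price of acceleration itself.

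A *method* on a real Banach space $X$ assigns points $x_1,x_2,\dots$ to a $C^\infty$ map $F:X\to X$ and a point $x_0$. The point $x_n$, and whether it is defined, may depend on $x_0,\dots,x_{n-1}$ and on the germs of $F$ at these points. Thus, all derivatives and unlimited memory are allowed. The auxiliary points of a multipoint formula are counted among the $x_n$.

The method is *affine invariant* if replacing $(F,x_0)$ by $(A\circ F\circ T,\,T^{-1}x_0)$ replaces each $x_n$ by $T^{-1}x_n$, for all linear isomorphisms $A$ and affine isomorphisms $T$; compare Ref. 7. Newton's method and the methods (2) are affine invariant.

It is a *one-point method* if $x_{n+1}=\Phi_F(x_n)$, where $\Phi_F(x)$ depends only on $x$ and the germ of $F$ at $x$. No continuity of $\Phi$ is assumed. We call $\Phi$ *superlinear* or *superquadratic* if, near every simple zero $x^*$, it is defined and $\|\Phi_F(x)-x^*\|$ is $o(\|x-x^*\|)$ or $o(\|x-x^*\|^2)$, respectively.

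For affine invariant methods, we prove the following.

- No superquadratic one-point method converges globally for all convex increasing scalar equations. A known bound on $L_{f'}$, from either side, permits every order (Section 2).
- Any method whose evaluation points are uniformly bounded on convex systems close to the identity has R-order at most two in $\ell_\infty$. If $F''$ is instead controlled in a Hölder norm with exponent below one, the bound is three. Newton's method and the super-Halley method attain these bounds (Section 3).
- Under (1) alone, in general Banach spaces, the best threshold for $ab$ among all superquadratic one-point methods is $h^*=0.433\ldots$, and Chebyshev's method is optimal. For each larger value, a single operator makes all these methods cycle (Section 4).

Classical order bounds restrict the information available to a method (Refs. 8–10). Here, all local information is free, and the restriction comes from the convergence requirement. The impossibility theorems of Wasilkowski and McMullen (Refs. 11 and 12) concern classes on which Newton's method also fails.

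The closest recent results are those of Wang, Chen, and Xia for scalar concave equations (Ref. 13) and of Jang and Ryu for contractions (Ref. 14). They bound the worst error over a class. Theorem 3.1 below bounds the speed on one fixed polynomial equation, which the method knows completely after one evaluation.

Our chain construction follows the tradition of Refs. 14 and 15. Identifying an invariant method through triangular polynomial problems is an idea from the theory of B-series (Ref. 16). The products $B[e_i,e_j]$ in Section 4 are suggested by the description of Newton iterates through Strahler numbers of trees (Ref. 17).

## 2. Barrier for Scalar Convex Equations

Let $\mathcal K$ be the class of $C^\infty$ functions $f:\mathbb R\to\mathbb R$ that satisfy $f'>0$ and $f''\ge0$ and have a zero $s$. We show first that, to the right of the zero, a globally convergent method can never go farther than Newton's method.

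**Theorem 2.1.** Let $\Phi$ be an affine invariant, superlinear one-point method on $\mathbb R$. Suppose that $\Phi_f(t_0)<N_f(t_0)$ for some $f\in\mathcal K$ and some $t_0>s$. Then, for some $g\in\mathcal K$, the map $\Phi_g$ has a cycle of period two that captures an open interval of starting points. The supposition holds whenever $\Phi$ is superquadratic.

**Proof.** For the identity function, invariance gives $\Phi(\varepsilon t)=\varepsilon\Phi(t)$, and superlinearity then gives $\Phi(t)=0$. Hence, wherever a function is locally affine and nonconstant, $\Phi$ returns the zero of that affine piece.

Put $t_1=\Phi_f(t_0)$. The tangent to $f$ at $t_0$ is negative at $t_1$. Let $\tilde f$ have the value and slope of $f$ at $t_0$, with $\tilde f''=\omega f''$, where $0\le\omega\le1$ is a smooth cutoff equal to one near $t_0$. If the support of $\omega$ is small, then $\tilde f'>0$ and $\tilde f(t_1)<0$.

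For small $\sigma>0$, the function $p(t)=\sigma(t-t_0)$ satisfies

$$p(t_1)>\tilde f(t_1),\qquad p(t_0)<\tilde f(t_0).$$

Let $m$ be smooth and convex, with $m(z)=|z|$ outside a small interval around zero, and set

$$g=\tfrac12\left[\tilde f+p+m(\tilde f-p)\right].$$

Since $|m'|\le1$, we have $g'>0$ and $g''\ge0$. Moreover, $g=f$ near $t_0$ and $g=p$ near $t_1$, so $g\in\mathcal K$. Consequently, $\Phi_g(t_0)=t_1$, and $\Phi_g$ maps a neighborhood of $t_1$ to $t_0$.

For the last assertion, take $f(t)=e^t-1$. Then, $N_f(t)=t^2/2+O(t^3)$, whereas $\Phi_f(t)=o(t^2)$. □

The quantity $L_{f'}$ used in Ref. 1 removes this obstruction as soon as it is bounded on one side.

**Theorem 2.2.** Let $\Psi$ be an affine invariant, superlinear one-point method on $\mathbb R$. Fix $M\ge2$ and one of the conditions

$$\text{(a) } f'f'''\le Mf''^2\ \text{ on }\mathbb R,\qquad\qquad \text{(b) } f'f'''\ge-Mf''^2\ \text{ on }\mathbb R.$$

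There is an affine invariant one-point method that coincides with $\Psi$ near simple zeros and converges from every starting point for every $f\in\mathcal K$ satisfying that condition.

**Proof.** Put $u=f/f'$ and write $\Psi_f(t)=t-\lambda u(t)$, taking $\lambda=1$ where this does not define $\lambda$. Replace $\lambda$ by the nearest point of the following interval $J$.

In case (a), let $J=[1/(2\kappa),\,3/(2\kappa)]$, where $\kappa=1+(M-1)|L_f|$.

In case (b), let $J=[1/2,\,9/8]$ if $(M+1)|L_f|\le1/4$, and $J=\{1\}$ otherwise.

The new method is affine invariant. Near a simple zero, $\lambda\to1$ and $L_f\to0$, so it coincides with $\Psi$.

*Case (a).* We claim that $r=|u|/\kappa$ satisfies $r\le|t-s|$. For $t>s$, this follows from convexity. For $t<s$, we use that $w=(f')^{1-M}$ is convex by (a). Its tangent at $t$ gives $w(y)\ge w(t)/\kappa$ on $[t,t+r]$. Thus, $f'(y)\le\kappa f'(t)$ there, and $f(t+r)\le0$, as claimed.

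Each step points toward $s$ and has length between $r/2$ and $3r/2$. Therefore,

$$|t_{n+1}-s|\le|t_n-s|-r(t_n)/2.$$

The iterates are bounded and $r(t_n)\to0$. As $r$ is continuous and vanishes only at $s$, they converge to $s$.

*Case (b).* Each step points toward $s$ and has length at least $|u|/2$. So the iterates converge to $s$ if they cross it only finitely often.

Suppose that a step leads from $t>s$ to $t'<s$. Then, $(M+1)L_f(t)\le1/4$ and $s-t'\le(t-s)/8$. By (b), $w=(f')^{M+1}$ is convex, so $w(t')\ge(1-9/32)w(t)$. In particular, $f'(t')\ge f'(s)/2$.

It follows that $|u(y)|\le2(s-y)$ on $[t',s]$. Hence, the next iterate to the right of $s$ has error at most $(5/4)(s-t')\le(5/32)(t-s)$. The errors therefore tend to zero also when there are infinitely many crossings. □

## 3. Barriers for Systems of Equations

On the line, memory can also overcome Theorem 2.1: Ref. 13 gives a globally convergent two-point method of order $1+\sqrt3$. We now prove a barrier for systems that memory does not overcome.

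Let $X$ be $\mathbb R^d$ or, for $d=\infty$, the space $\ell_\infty$. We use the supremum norm and denote the coordinates by $x[j]$, $0\le j<d$. Fix an integer $k\ge1$ and numbers $\theta\in[0,1)$, $\gamma\in(0,1)$. Let $\mathcal N_k$ be the class of $C^\infty$ maps $F:X\to X$ satisfying the following conditions for all $x,y$:

(C1) $\|F(0)\|\le\gamma$, $\ \|F'(x)-I\|\le\gamma$, and $F'(x)^{-1}\ge0$.

(C2) $\|F^{(l)}(x)\|\le\gamma$ for $2\le l\le k$, and $\|F^{(k)}(x)-F^{(k)}(y)\|\le\gamma\|x-y\|^\theta$.

(C3) If $k=1$, every component of $F$ is convex.

We call a method *safe* on $\mathcal N_k$ if, starting from $x_0=0$, each $x_n$ is defined for all $F\in\mathcal N_k$ and $\sup_F\|x_n\|<\infty$. Any semilocal theorem that covers $\mathcal N_k$ and keeps the evaluation points in a fixed ball implies safety. Note that $\gamma$ may be arbitrarily small.

For $0<\varepsilon<1/(k+1)$, consider the polynomial map

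$$G(x)[0]=x[0]+\varepsilon,\qquad G(x)[j]=x[j]+x[j-1]^{k+1},\quad j\ge1. \tag{3}$$

Its only zero $x^*$ is simple and satisfies $|x^*[j]|=\varepsilon^{(k+1)^j}$.

**Theorem 3.1.** Let an affine invariant method on $X$ be safe on $\mathcal N_k$. When it is applied to (3) from $x_0=0$, we have

$$\|x_n-x^*\|\ge\|x_0-x^*\|^{(k+1)^n},\qquad 0\le n<d.$$

In particular, in $\ell_\infty$, its R-order on (3) is at most $k+1$ per evaluation point.

**Proof.** It suffices to show by induction that $x_n$ is defined and

$$x_n[j]=0,\qquad j\ge n. \tag{4}$$

This holds for $n=0$. Assume it for $x_0,\dots,x_{n-1}$.

Choose a smooth function $\psi$ that equals $t^{k+1}$ on $[-1,1]$, is affine on each half-line $|t|\ge2$, and is convex if $k=1$. For $0<\rho\le1$, put $\psi_\rho(t)=\rho^{k+1}\psi(t/\rho)$. This function equals $t^{k+1}$ on $[-\rho,\rho]$, and $|\psi_\rho^{(l)}|=O(\rho^{k+1-l})$ for $1\le l\le k+1$. Hence, its derivatives of orders $1,\dots,k$ and the $\theta$-Hölder constant of $\psi_\rho^{(k)}$ are at most $C\rho^{1-\theta}$.

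Let $S=\operatorname{diag}(\mu_j)$, with $\mu_j>0$. The components of $S^{-1}G(Sx)$ are

$$x[0]+\varepsilon/\mu_0,\qquad x[j]+c_j\,x[j-1]^{k+1},\qquad c_j=\mu_{j-1}^{k+1}/\mu_j.$$

Given $\eta>0$, choose $\mu_0,\dots,\mu_{n-1}$ successively so large that

$$\varepsilon/\mu_0\le\gamma,\qquad c_j\le\eta\ \ (1\le j<n),\qquad |x_i[j]|<\mu_j\ \ (i,j<n).$$

For $j\ge n$, put $\mu_j=\mu$, where $\mu>0$ is arbitrary. The corresponding $c_j$ take at most two values, so we can choose $\rho$ with $c_j\rho^{1-\theta}\le\eta$ for all $j\ge n$.

Define $H$ by replacing the power in component $j$ by $\psi_1$ if $j<n$, and by $\psi_\rho$ if $j\ge n$. The induction hypothesis gives $x_i[j-1]=0$ for $i<n\le j$. Therefore, $H$ and $S^{-1}\circ G\circ S$ have the same germs at $S^{-1}x_0,\dots,S^{-1}x_{n-1}$. Also, $H'(x)=I+E(x)$, where $E(x)$ has entries only on the first subdiagonal, of modulus at most $C\eta$.

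Let $Z$ be the matrix with ones on that subdiagonal. Put $\tau=\gamma/2$, $T=I-\tau Z$, and $F=H\circ T$. Each entry on the $m$th subdiagonal of $F'^{-1}=T^{-1}(I+E)^{-1}$ is at least

$$\tau^m\Big(1-\sum_{l\ge1}(C\eta/\tau)^l\Big),$$

which is nonnegative if $C\eta\le\tau/2$. The other requirements in (C1) and (C2) hold for small $\eta$, and (C3) follows from the convexity of $\psi$. Thus, $F\in\mathcal N_k$ for every $\mu$.

By invariance and the equality of germs, the method applied to $F$ produces the points $T^{-1}S^{-1}x_i$, $i<n$. Its next point is defined by safety. Hence, $x_n$ is defined, and that point is $T^{-1}S^{-1}x_n$.

Safety now bounds $|x_n[j]|/\mu$, for $j\ge n$, independently of $\mu$. Letting $\mu\to0$, we obtain (4). □

**Remark 3.1.** The bound is attained for small $\gamma$. On $\mathcal N_k$, a Newton step multiplies the error by at most $2\gamma/(1-\gamma)$. Schröder's method of order $k+1$ (Ref. 8), which uses the Taylor polynomial of degree $k$ of $F^{-1}$, adds a correction of size $O(\gamma\|x-x^*\|^2)$ for $\|x-x^*\|\le1$. So it is safe, and so are the methods (2) when $k=2$.

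Thus, Newton's method has the greatest order among safe invariant methods on convex systems. The super-Halley method has the greatest order among those that are safe on $\mathcal N_2$. For small $\gamma$, the latter class satisfies conditions (i)–(iv) of Ref. 1, Section 4, with Hölder exponent $\theta<1$.

**Remark 3.2.** Invariance cannot be omitted. Take a one-point method of any order, and discard its correction whenever it is undefined or its norm exceeds one eighth of the norm of the Newton step. For $\gamma\le1/4$, each step then multiplies the error by at most $7/8$ on $\mathcal N_1$, and the order is unchanged. Theorem 3.1 shows that no affine invariant test can do the same.

For one-point methods, we can replace the loss of safety by an actual cycle. We need first a lemma.

**Lemma 3.1.** Let $X$ be finite-dimensional, and let

$$P(x)=A\,[\,x-y-q(\ell(x))\,v\,], \tag{5}$$

where $A$ is invertible, $y,v\in X$, $\ell$ is a linear functional with $\ell(v)=0$, and $q$ is a polynomial of degree at most two. Put $z=y+q(\ell(y))v$. If $F=P$ on an open set $U$, then every affine invariant, superquadratic one-point method satisfies $\Phi_F=z$ on $U$.

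**Proof.** The point $z$ is the zero of $P$. For some constants $c_1,c_2$,

$$P(z+w)=A(I-c_1v\ell)P_0(w),\qquad P_0(w)=w-c_2\ell(w)^2v,$$

and $I-c_1v\ell$ is invertible. By invariance, it suffices to prove that $\Phi_{P_0}=0$.

Let $S_\varepsilon$ multiply $v$ by $\varepsilon^2$ and a fixed complement of $\mathbb Rv$ by $\varepsilon$. Since $\ell(v)=0$, we have $P_0\circ S_\varepsilon=S_\varepsilon\circ P_0$. Therefore, $\Phi_{P_0}$ is defined at every $w$, and

$$S_\varepsilon\Phi_{P_0}(w)=\Phi_{P_0}(S_\varepsilon w)=o(\varepsilon^2),\qquad\varepsilon\to0.$$

As $\|S_\varepsilon^{-1}\|=O(\varepsilon^{-2})$, this forces $\Phi_{P_0}(w)=0$. □

**Theorem 3.2.** For every $\gamma\in(0,1)$, there is a $C^\infty$ map $F:\mathbb R^2\to\mathbb R^2$ with convex components, $F(0)=0$, $F'^{-1}\ge0$, and $\|F'-I\|\le\gamma$, that has the following property. Every affine invariant, superquadratic one-point method maps a neighborhood of $(-1,0)$ to $(0,-1)$, and a neighborhood of $(0,-1)$ to $(-1,0)$.

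**Proof.** Let $\varphi$ be smooth and vanish on $[1,\infty)$, with $\varphi''\ge0$ supported in $(-1,1)$ and equal to $2$ near zero. Near zero, $\varphi(t)=a_0+a_1t+t^2$. For small $\rho$, put

$$\varphi_\rho(t)=\frac{\rho^2\varphi((t+1)/\rho)}{1+a_1\rho+a_0\rho^2},\qquad F(x,y)=(x+\varphi_\rho(y),\ y+\varphi_\rho(x)).$$

The components are convex, and $I-F'$ is nonnegative with norm $O(\rho)$. Near $(-1,0)$, we have $F(x,y)=(x,\,y+q(x))$, where $q$ is quadratic and $q(0)=1$. Lemma 3.1 and symmetry complete the proof. □

## 4. Optimal Kantorovich Constant in Banach Spaces

We now return to (1), where third-order methods are possible, and determine how much of the range $ab\le1/2$ they can retain.

For $0\le h\le1/2$, the Kantorovich sequence is given by

$$t_0=0,\qquad\Delta_0=h,\qquad t_{n+1}=t_n+\Delta_n,\qquad\Delta_{n+1}=\frac{\Delta_n^2}{2(1-t_{n+1})}.$$

It increases to $t^*=1-\sqrt{1-2h}$. Kantorovich's theorem (Ref. 3) states the following. If (1) holds on the open ball $B(x_0,1/b)$ and $h=ab<1/2$, then the Newton iterates $\xi_n$ from $x_0$ satisfy $b\|\xi_{n+1}-\xi_n\|\le\Delta_n$ and converge to a zero $x^*$.

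We introduce a second sequence, which measures the distance from the Newton iterates. Put $s_0=0$ and, as long as $\beta_n=1-t_n-s_n$ is positive,

$$p_n=\frac{s_n\Delta_n+s_n^2/2}{\beta_n},\qquad\delta_n=\Delta_n+s_n+p_n,\qquad s_{n+1}=p_n+\frac{\delta_n^2}{2\beta_n}. \tag{6}$$

Call $h$ *admissible* if $\beta_n>0$ for all $n$, and let $h^*$ be the supremum of the admissible values. Example 5.2 shows that $0.433\le h^*<0.434$.

**Lemma 4.1.** The following statements hold:

(i) If $h<h^*$, then $h$ is admissible and $s_n\to0$.

(ii) If $h^*<h_1\le1/2$, there are $N$ and $\bar h\in(0,h_1]$ such that $\beta_0,\dots,\beta_N>0$ for $h<\bar h$, and $p_N\to\infty$ as $h\uparrow\bar h$.

**Proof.** Let $h=\lambda h'$, with $0\le\lambda\le1$. As long as (6) is defined for $h'$, induction gives

$$\Delta_n(h)\le\lambda^{2^n}\Delta_n(h'),\qquad s_n(h)\le\lambda^{2^n}s_n(h'),\qquad\beta_n(h)\ge\beta_n(h').$$

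Choosing an admissible $h'>h$ and noting that $s_n(h')<1$, we obtain (i).

For (ii), let $\beta_n(h_1)\le0$. By these inequalities and continuity, the values of $h$ with $\beta_0,\dots,\beta_n>0$ form an interval $[0,\bar h)$, where $0<\bar h\le h_1$. Let $N\le n$ be the first index with $\beta_N(\bar h)\le0$. Continuity gives $\beta_N(\bar h)=0$, so $s_N(\bar h)=1-t_N>0$. Now, (6) gives $p_N\to\infty$. □

Next, we realize (6) with equality. Suppose that $h>0$ and $\beta_0,\dots,\beta_N>0$. Let $X$ be the $\ell_1$ space with basis $e_n,u_n,v_n$, $0\le n\le N+1$; vectors with index $N+2$ are read as zero. Let $w_n$ and $w_n'$ each stand for either $u_n$ or $v_n$. Define a symmetric bilinear map $B$ by

$$B[e_n,e_n]=e_{n+1},\qquad B[e_i,e_n]=e_n,\qquad B[e_i,w_n]=w_n\qquad(i<n),$$

$$B[e_n,w_n]=u_{n+1},\qquad B[w_n,w_n']=-u_{n+1},\qquad B[w_n,w'_{n+1}]=w'_{n+1},$$

all other products being zero. Then, $\|B\|\le1$. Put

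$$Q(x)=x-he_0-\tfrac12B[x,x],\qquad\xi_n=\sum_{i<n}\Delta_ie_i,\qquad z_n=\xi_n+\sigma_n,$$

where

$$\sigma_0=0,\qquad\sigma_{n+1}=p_nu_{n+1}+\frac{\delta_n^2}{2\beta_n}v_{n+1}.$$

We have $\|z_n\|=t_n+s_n$, so $z_0,\dots,z_N$ are distinct points of the open unit ball.

Finally, let $\ell_n$ be the linear functional that equals $1$ on $e_n,u_{n+1}$, equals $-1$ on $u_n,v_n$, and vanishes on the other basis vectors. Put $B_n[x,y]=\ell_n(x)\ell_n(y)v_{n+1}$, so that $\|B_n\|\le1$.

**Lemma 4.2.** For $0\le n\le N$, the map

$$P_n(x)=Q(z_n)+Q'(z_n)(x-z_n)-\tfrac12B_n[x-z_n,x-z_n]$$

has the form (5), and its zero is $z_{n+1}$.

**Proof.** We use the following identity, valid for any $F$ whenever the Newton images $y=N_F(x)$ and $\xi^+=N_F(\xi)$ exist:

$$F'(x)(y-\xi^+)=[F(\xi)-F(x)-F'(x)(\xi-x)]+[F'(\xi)-F'(x)](\xi^+-\xi). \tag{7}$$

It follows by expanding the right side and using $F(\xi)+F'(\xi)(\xi^+-\xi)=0$.

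The operator $Q'(x)$ is invertible for $\|x\|<1$. Since $Q'(\xi_n)e_n=(1-t_n)e_n$ and $B[e_n,e_n]=e_{n+1}$, induction shows that the $\xi_n$ are the Newton iterates of $Q$.

Let $y_n=N_Q(z_n)$. From (7), we get

$$Q'(z_n)(y_n-\xi_{n+1})=-\tfrac12B[\sigma_n,\sigma_n]+\Delta_nB[\sigma_n,e_n]=(s_n^2/2+s_n\Delta_n)u_{n+1}.$$

The definition of $B$ also gives $Q'(z_n)w_{n+1}=\beta_nw_{n+1}$. Hence,

$$y_n=\xi_{n+1}+p_nu_{n+1},\qquad\ell_n(y_n-z_n)=\Delta_n+s_n+p_n=\delta_n,$$

and

$$P_n(x)=Q'(z_n)\Big[x-y_n-\frac{\ell_n(x-z_n)^2}{2\beta_n}v_{n+1}\Big].$$

As $\ell_n(v_{n+1})=0$, this has the form (5). Its zero is $y_n+\delta_n^2v_{n+1}/(2\beta_n)=z_{n+1}$. □

**Theorem 4.1.** The following results hold:

(i) Let $F$ be a $C^2$ operator between Banach spaces that satisfies (1) on $B(x_0,1/b)$, with $h=ab<h^*$. Then, Chebyshev's method is well defined, remains in this ball, and converges to a zero $x^*$, with

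$$b\|x_n-x^*\|\le t^*-t_n+s_n. \tag{8}$$

(ii) For every $h_0>h^*$, there are a finite-dimensional $\ell_1$ space $X$ and a $C^\infty$ map $F:X\to X$ that satisfies (1) on all of $X$, with $x_0=0$ and $ab\le h_0$, and has the following property. Every affine invariant, superquadratic one-point method on $X$, started at or near $x_0$, ends in the same cycle of period two.

**Proof.** (i) Normalize so that $x_0=0$, $F'(0)=I$, and $b=1$. Let $\xi_n$ be the Newton iterates. We prove by induction that $\|x_n-\xi_n\|\le s_n$.

If this holds for $n$, then $\|x_n\|\le t_n+s_n<1$, and the Banach lemma gives $\|F'(x_n)^{-1}\|\le1/\beta_n$. For $y_n=N_F(x_n)$, identity (7) yields

$$\|y_n-\xi_{n+1}\|\le p_n,\qquad\|y_n-x_n\|\le\delta_n.$$

Chebyshev's step is

$$x_{n+1}=y_n-\tfrac12F'(x_n)^{-1}F''(x_n)[y_n-x_n,y_n-x_n].$$

Therefore, $\|x_{n+1}-\xi_{n+1}\|\le s_{n+1}$. Kantorovich's theorem and Lemma 4.1(i) give (8) and convergence.

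(ii) Choose $h_1\in(h^*,1/2]$ and $\eta>0$ with $(1+\eta)h_1\le h_0$. Take $N$ and $\bar h$ from Lemma 4.1(ii), and use the preceding construction with $0<h<\bar h$.

*Step 1.* There is a smooth, compactly supported function $\chi:X\to[0,1]$ that equals one on the unit ball and satisfies

$$2\|x\|\,\|\chi'(x)\|+\tfrac12\|x\|^2\|\chi''(x)\|\le\eta/2. \tag{9}$$

Indeed, take $\chi(x)=\chi_0(R^{-1}\log|x|_2)$ with $R$ large, where $|\cdot|_2$ is the Euclidean norm and $\chi_0$ is a smooth cutoff equal to one on $(-\infty,1]$ and to zero on $[2,\infty)$. This choice does not depend on $h$, and (9) is preserved by dilations.

By (9), if $C$ is symmetric and bilinear with $\|C\|\le2$, then the second derivative of $\tfrac12\chi(x)C[x,x]$ differs from $\chi(x)C$ by at most $\eta$ in norm.

*Step 2.* Define

$$F_0(x)=x-he_0-\tfrac12\chi(x)B[x,x]+\tfrac12\sum_{n=0}^N\chi\Big(\frac{x-z_n}{\rho}\Big)(B-B_n)[x-z_n,x-z_n].$$

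Here, $\rho$ is so small that the terms of the sum have disjoint supports inside the unit ball. Then, $F_0=P_n$ near $z_n$. In particular, $F_0(0)=-he_0$ and $F_0'(0)=I$.

At every point, $-F_0''$ is within $\eta$ of a convex combination of $0,B,B_0,\dots,B_N$. Hence, $\|F_0''\|\le1+\eta$ on $X$. By Lemmas 3.1 and 4.2, each method under consideration maps a neighborhood of $z_n$ to $z_{n+1}$, for $0\le n\le N$.

*Step 3.* Put $z=z_{N+1}$. Then, $\|z\|\ge p_N\to\infty$ as $h\uparrow\bar h$. Fix a smooth function $\omega$ that equals one near zero and is supported in $\|x\|<1/4$. Set

$$F(x)=F_0(x)+\omega\Big(\frac{x-z}{\|z\|}\Big)(he_0+z)+\omega\Big(\frac{x+z}{\|z\|}\Big)(he_0-z).$$

For $h$ close to $\bar h$, the supports of the two new terms are disjoint from each other and from that of $\chi$. Their second derivatives are $O(1/\|z\|)$. Thus, (1) holds with $a=h$ and $b=1+\eta$, and $ab\le h_0$.

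Finally, $F(x)=x+z$ near $z$, and $F(x)=x-z$ near $-z$. By Lemma 3.1, the iterates are

$$z_0,\ z_1,\ \dots,\ z_N,\ z,\ -z,\ z,\ -z,\ \dots\qquad\square$$

**Remark 4.1.** No affine invariant, superquadratic one-point method has a smaller error bound than (8) on the whole class. To see this, let $0<h<h^*$ and $N\ge n$, and use $F_0$. Since $B[e_{N+1},e_{N+1}]=0$, Newton's method for $Q$ stops at the zero $\xi_{N+2}$. For small $\rho$, the same holds for $F_0$. The $n$th error of the method is then

$$\|z_n-\xi_{N+2}\|=t_{N+2}-t_n+s_n.$$

Replace $h$ by $h/(1+\eta)$, and let $\eta\to0$ and $N\to\infty$. Newton's method satisfies (8) without the term $s_n$, so under (1) its worst-case error is strictly smaller at every step $n\ge1$.

**Remark 4.2.** Part (ii) uses the $\ell_1$ norm and places no bound on $F'''$. We make no claim about the best constant in Hilbert spaces or for multipoint methods.

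## 5. Numerical Results

**Example 5.1.** For $f(t)=e^t-1$, we have $L_f<1$ and $L_{f'}=1$ on $\mathbb R$. The super-Halley iteration is

$$t_{n+1}=t_n-\sinh t_n.$$

It has the cycle $\pm2.177\ldots$, given by $\sinh t=2t$, and it diverges from every point of larger modulus. Newton's method converges from every point. So does the modification of the super-Halley method in Theorem 2.2(a), with $M=2$, and this modification is still cubic.

**Example 5.2.** We enclose $h^*$. All terms of (6) are rational when $h$ is rational. Table 1 lists them rounded to four decimals.

Table 1. Recurrence (6) on both sides of $h^*$.

| $n$ | $t_n$ ($h=0.433$) | $s_n$ ($h=0.433$) | $t_n$ ($h=0.434$) | $s_n$ ($h=0.434$) |
|---|---|---|---|---|
| 1 | 0.4330 | 0.0937 | 0.4340 | 0.0942 |
| 2 | 0.5983 | 0.1378 | 0.6004 | 0.1400 |
| 3 | 0.6324 | 0.1503 | 0.6350 | 0.1593 |
| 4 | 0.6339 | 0.1495 | 0.6367 | 0.1850 |
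| 5 | 0.6339 | 0.1451 | 0.6367 | 0.3171 |

Let $h=0.433$. For $n\ge5$, we have $1-t_n\ge\sqrt{0.134}>0.366$ and $\Delta_n<10^{-5}$. If $s_n\le0.146$, then

$$\beta_n>0.22,\qquad p_n<0.049,\qquad\delta_n<0.196,\qquad s_{n+1}<0.137.$$

By induction, $h=0.433$ is admissible.

For $h=0.434$, we obtain $0<\beta_5<0.047$ and $p_5>1$, so $\beta_6<0$. By continuity, the same holds for slightly smaller $h$. Consequently,

$$0.433\le h^*<0.434.$$
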